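# False Positives and the Exponential Cost of Local Markov Blanket Search

Claude

*Autonomous unpublished manuscript*

***Abstract*—IPC-MB learns a Markov blanket by first collecting candidate parents and children of the target, and then discarding the false ones. We determine how many false candidates there can be and what they cost. Assume faithfulness, exact independence tests and no cap on the size of conditioning sets. Among networks with $n\ge5$ variables and degree at most $\Delta$, the maximum number is exactly $\lfloor (n-1)/2\rfloor$ for $\Delta=3$ and $\lfloor(1-1/\Delta)(n-2)\rfloor$ for $\Delta\ge4$. For fixed $\Delta$, the candidate search takes $\Theta(n2^{cn})$ tests in the worst case, with $c=1/2$ and $c=1-1/\Delta$ respectively. This happens on networks where the blanket has two members and the global PC algorithm takes $O(n^5)$ tests. The lower bound holds for every search with the same guarantee that tests only the target, drops marginally independent variables, and is given no degree bound. Finally, on well-conditioned Gaussian networks of degree five, polynomially many samples and significance level 0.05 lead to $2^{\Omega(n^{0.92})}$ tests with probability at least $4/5-o(1)$.**

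***Index Terms*—Feature selection, Markov blanket, IPC-MB, local search, lower bound.**

## I. Introduction

The Markov blanket $MB(T)$ has served as the goal of feature selection for a target $T$ since the work of Koller and Sahami [1]. In a faithful Bayesian network it consists of the parents, children and spouses of $T$ [2]. One family of algorithms, including MMPC [3], PCMB [4] and IPC-MB [5], [6], starts by searching for the set $PC(T)$ of parents and children. Such a search is meant to be cheaper than learning the whole network with the PC algorithm [7]. Fu and Desmarais [6] prove IPC-MB correct, and find on four benchmarks that it needs fewer tests and data passes than PC.

The search for $PC(T)$ may return descendants of $T$ that are not children. Small examples appear in [3], [4], and the phenomenon is part of the general framework of Aliferis et al. [8]. IPC-MB removes these false positives afterwards by a symmetry check. The cost of such searches is often quoted as $O(n2^{|PC|})$, for example in [9]. The closest work to ours is that of Loranchet and Assaad [10]. They characterize the false positives through inducing paths and give a cost bound in which their number is a parameter. To our knowledge, it was not known how large that parameter can be in a sparse network. The exponential lower bounds for independence testing in [11], [12] need large in-degrees or large cliques.

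We find the exact maximum for every degree, together with the resulting number of tests. The maximum is linear in $n$ already at degree three. Thus the $|PC|$ in the quoted cost cannot be read as the number of true neighbors, or as any function of the degree. IPC-MB remains correct, but it can be exponentially slower than PC. We also show that its candidate search is worst-case optimal, up to a factor depending only on the degree, in a broad class of local searches. A better schedule or stopping rule within that class cannot remove the cost.

Section II gives the background and a summary. Section III proves the results for exact tests, Section IV treats finite samples, and Section V concludes.

## II. Theory Foundation and Overall Results

### A. Theory Foundation

Let $G$ be a directed acyclic graph (DAG) on a set $\mathbf U$ of $n$ variables. The *degree* of a vertex counts its parents and children. A *sink* has no children. The *family* of $X$ is $\{X\}\cup Pa(X)$. We write $Des(X)$ for the descendants of $X$, and $An(X)$ for its ancestors together with $X$ itself. The *moral graph* of an ancestral set joins two vertices whenever they lie in the family of some vertex of that set.

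The *test* $(T,X\mid S)$ asks whether $T$ and $X$ are independent given $S$. Its *order* is $|S|$. Until Section IV, tests are exact and the distribution is faithful to $G$. A test therefore reports independence exactly when $S$ d-separates $T$ and $X$. We say "separates" for short.

**Theorem 1** (standard [2], [13]). (1) $S$ separates $X$ and $Y$ if and only if it meets every path between them in the moral graph of $An(\{X,Y\}\cup S)$. In particular, adjacent vertices are never separated. (2) If $Y\ne X$ is neither a parent nor a descendant of $X$, then $Pa(X)$ separates $X$ and $Y$.

**Definition 1 (Stable Set).** A set $W$ with $PC(T)\subseteq W\subseteq\mathbf U\setminus\{T\}$ is *$k$-stable* if no $X\in W$ is separated from $T$ by at most $k$ members of $W\setminus\{X\}$. It is *stable* if this holds for all $k$. We then write $k=\infty$ and $n/k=0$. The members of $W\setminus PC(T)$ are its *false positives*.

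### B. Overall Description

Fig. 1 restates the candidate search of [6]. We call iteration $k$ *level $k$*. In the implementation of [6], each level costs one data pass. IPC-MB runs this search for $T$ and then for every candidate returned. It finishes with at most $n^2$ tests for spouses.

```
RecognizePC(T)
1. A_0 = U \ {T};  k = 0
2. repeat
3.    for each X in A_k:
4.       run (T, X | S) for the k-element sets S in A_k \ {X},
         stopping at the first independence
5.    A_{k+1} = the X in A_k for which no independence was found
6.    k = k + 1
7. until |A_k| <= k
8. return A_k
```
Fig. 1. The candidate search of IPC-MB.

**Lemma 1.** Let $W$ be the output of *RecognizePC*.

1. Whatever the test outcomes, each $X\in W$ is tested given every subset of $W\setminus\{X\}$. Hence there are at least $|W|2^{|W|-1}$ tests and at least $|W|$ levels.
2. With exact tests, $W$ is stable, and $A_{k+1}$ is $k$-stable whenever level $k$ is run.

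**Proof.** The sets $A_j$ decrease. Let $X\in A_{k+1}$ and $S\subseteq A_{k+1}\setminus\{X\}$ with $|S|=j\le k$. Then $X$ survived level $j$, so $(T,X\mid S)$ was run and reported dependence. If $k$ is the last level, then $|W|\le k+1$, so this covers all subsets. Exact tests never remove a member of $PC(T)$. ∎

Define
$$
\varphi_3(n)=\Big\lfloor\frac{n-1}2\Big\rfloor,\quad c_3=\frac12,\qquad
\varphi_\Delta(n)=\Big\lfloor\Big(1-\frac1\Delta\Big)(n-2)\Big\rfloor,\quad c_\Delta=1-\frac1\Delta\quad(\Delta\ge4).
$$

Table 1. Worst cases over networks of degree at most $\Delta$, for exact tests, fixed $\Delta$ and $n\ge5$.

| Quantity | $\Delta=3$ | $\Delta\ge4$ |
|---|---|---|
| False positives of *RecognizePC* | $\varphi_3(n)$ | $\varphi_\Delta(n)$ |
| False positives under any elimination order | $3n/5-O(1)$ | $\varphi_\Delta(n)$ |
| Tests of *RecognizePC* | $\Theta(n2^{n/2})$ | $\Theta(n2^{(1-1/\Delta)n})$ |
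| Levels of *RecognizePC* | $n/2+O(1)$ | $(1-1/\Delta)n+O(1)$ |
| Tests of PC | $O(n^5)$ | $O(n^{\Delta+2})$ |

## III. Construction and Proof of Optimality

### A. Construct False Parents/Children

For $n\ge5$ and $\Delta\ge3$, put $m=\varphi_\Delta(n)$. The network $G_{n,\Delta}$ contains the path
$$T\to X_0\to X_1\to\cdots\to X_m$$
and further variables $H_1,\dots,H_h$.

- **$\Delta=3$.** Let $h=m-1$. Add the path $H_1\to\cdots\to H_h$, the arcs $H_i\to X_i$ for $1\le i\le h$, and the arcs $H_1\to X_0$ and $H_h\to X_m$. If $n$ is even, add an isolated vertex.
- **$\Delta\ge4$.** Let $h=\lceil(n-2)/\Delta\rceil$, so that $m=n-2-h\le(\Delta-1)h$. Add $H_j\to X_i$ whenever $(j-1)(\Delta-1)\le i\le j(\Delta-1)$ and $i\le m$.

Each network has $n$ vertices, degree at most $\Delta$ and in-degree at most three. Also $PC(T)=\{X_0\}$ and $MB(T)=\{X_0,H_1\}$. The first is a ladder: a time series driven by an observed Markov input.

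**Lemma 2.** In $G_{n,\Delta}$, the variables marginally dependent on $T$ are those of $W=\{X_0,\dots,X_m\}$, and $W$ is stable.

**Proof.** The $X_i$ are descendants of $T$. No other variable shares an ancestor with $T$.

Fix $i\ge1$ and $S\subseteq W\setminus\{X_i\}$. Let $H_j$ be the parent of $X_i$ with the smallest index. The moral graph of $An(X_i)$ contains the path
$$T-H_1-\cdots-H_j-X_i.$$
Indeed, $T$ and $H_1$ are parents of $X_0$. Consecutive $H$'s on this path are adjacent when $\Delta=3$. When $\Delta\ge4$, they share a child that precedes $X_i$. The path avoids $S$, so $S$ does not separate $T$ and $X_i$. ∎

The variables that would separate $X_i$ from $T$ are thus lost at level 0. We now show that nothing done afterwards can make up for this.

**Definition 2 (Screened Search).** A *screened search* first tests $T$ marginally against every other variable and permanently drops those found independent. It then runs tests $(T,X\mid S)$ on the retained variables, with any adaptive schedule and stopping rule. It is *valid* if, for every DAG, its output contains $PC(T)$ and is contained in $PC(T)\cup Des(T)$.

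Validity is the guarantee on which the symmetry check rests [6, Theorem 2 and Lemma 1]. With no cap on the order, *RecognizePC* is a valid screened search. So are the candidate phases of MMPC and PCMB, and the PC-simple algorithm [14].

**Theorem 2.** Let $n\ge5$, $\Delta\ge3$ and $m=\varphi_\Delta(n)$. On $G_{n,\Delta}$, every deterministic valid screened search returns $m$ false positives and runs at least $(m+1)2^m$ tests. A randomized screened search whose output is valid with probability at least $2/3$ on every DAG runs at least $(m+1)2^m/3$ tests in expectation.

**Proof.** We compare a complete DAG with a complete DAG that lacks one arc, as in [11], [12]. Let $W$ be as in Lemma 2. Let $K$ be a complete DAG on $W\cup\{T\}$, with all other variables isolated. By Lemma 2, a screened search gets the same answers on $K$ as on $G_{n,\Delta}$. On $K$, its output must be $W$.

Fix $X\in W$ and $S\subseteq W\setminus\{X\}$. Order $W\cup\{T\}$ as $S$, then $X$, then $T$, then the rest. Let $K_{X,S}$ have all forward arcs except $X\to T$, with the other variables isolated. The members of $S$ are common parents of $X$ and $T$, and the remaining members of $W\setminus\{X\}$ are common children. So $S$ is the only subset of $W$ that separates $X$ and $T$. Every other member of $W$ is adjacent to $T$. A screened search therefore cannot tell $K_{X,S}$ from $K$ unless it runs $(T,X\mid S)$.

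In $K_{X,S}$, the variable $X$ is outside $PC(T)\cup Des(T)$ and must be omitted. A deterministic search must therefore run this test on $K$, and hence on $G_{n,\Delta}$. For a randomized search, the probabilities of returning $X$ on $K$ and on $K_{X,S}$ differ by at least $1/3$. It thus runs the test with probability at least $1/3$. There are $(m+1)2^m$ pairs $(X,S)$. ∎

### B. Bound False Parents/Children

Fix a $k$-stable set $W$. Write $F=W\setminus PC(T)$ and $L=\mathbf U\setminus(W\cup\{T\})$. No vertex of $L$ is adjacent to $T$.

**Definition 3 (Block).** A *block* is a connected component of $G$ restricted to $L$, ignoring directions. Its *outlets* are the vertices outside it that have a parent in it; they lie in $W$. A block is *free* if no arc enters it from outside. It is *idle* if it is free and all its outlets are sinks.

Let $B$ be the undirected graph whose vertices are those of $W$ and of the non-idle blocks. Its edges are the arcs whose tail lies in a non-idle block. For $X\in F$, let $\Gamma_X$ be the component of $X$ in the subgraph of $B$ induced by $An(X)$.

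The separator in the next proof adapts the ordered local Markov property for graphs with hidden variables [15], with $L$ playing the hidden part.

**Lemma 3.** Let $G$ have degree at most $\Delta$, and let $k\ge\Delta$. Every $X\in F$ is a descendant of $T$. Moreover, $\Gamma_X$ contains a child of $T$ or has more than $k/(\Delta+1)$ vertices.

**Proof.** If $X$ were not a descendant, then $Pa(T)\subseteq W\setminus\{X\}$ would separate it from $T$, contrary to $k$-stability.

Suppose that $\Gamma=\Gamma_X$ contains no child of $T$. Let $I$ consist of the vertices of $An(X)$ that lie in idle blocks. Put
$$S=\big((\Gamma\cup Pa(\Gamma))\cap W\big)\setminus\{X\},\qquad Y=\{X\}\cup(\Gamma\cap L)\cup I.$$
We claim that, for $v\in An(X)$, a family of $v$ that meets $Y$ is contained in $Y\cup S$.

First, $v\in\Gamma\cup I$. This is clear if $v\in Y$. Otherwise $v$ has a parent $y\in Y$, and $y\ne X$ because $X$ has no child in $An(X)$. If $y\in\Gamma\cap L$, then $v\in\Gamma$. If $y\in I$, then $v$ is in $I$ or is a sink, and the only possible sink in $An(X)$ is $X$.

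If $v\in I$, its family lies in $I$, since idle blocks are free. If $v\in\Gamma$, its family does not contain $T$. The members of that family in $W$ lie in $S\cup\{X\}$, and those in $L$ lie in $\Gamma$ or in $I$. This proves the claim.

Thus every path leaving $Y$ in the moral graph of $An(X)$ meets $S$. Since $S\cup\{T\}\subseteq An(X)$ and $T\notin Y$, the set $S$ separates $X$ from $T$. By $k$-stability, $k<|S|\le(\Delta+1)|\Gamma|$. ∎

Call a component of $B$ *anchored* if it contains a child of $T$ that is not a sink. A child of $T$ in $\Gamma_X$ is a proper ancestor of $X$, so it is not a sink. Lemma 3 therefore gives:

> (∗) At most $(\Delta+1)n/k$ components of $B$ meet $F$ without being anchored.

**Lemma 4.** Let $G$ have degree at most $\Delta$, let $k\ge\Delta$, and let $F\neq\emptyset$. Then
$$\Delta|F|\le(\Delta-1)(n-2)+(\Delta+1)n/k.$$

**Proof.** Take a component of $B$ with $f\ge1$ vertices in $F$, $p$ in $PC(T)$ and $l$ in $L$. It is connected, and each of its edges has an end in $L$. Hence $f+p+l-1\le\Delta l$, that is,
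$$f\le(\Delta-1)l+1-p.$$
An anchored component has $p\ge1$. Summing and using (∗) gives $|F|\le(\Delta-1)|L|+(\Delta+1)n/k$. Since $T$ has a descendant, $PC(T)\ne\emptyset$, so $|L|\le n-2-|F|$. ∎

At degree three, the bound improves because *RecognizePC* tries low orders first.

**Lemma 5.** Let $G$ have degree at most three, let $k\ge3$, and suppose that every member of $W$ survived level 1 of *RecognizePC*. Then every free block with no outlet in $PC(T)$ is idle.

**Proof.** Let $\Lambda$ be such a block, and suppose it has an outlet that is not a sink. Choose the earliest such outlet $X$ in a topological order. Then $X\in F$, and no other outlet of $\Lambda$ is an ancestor of $X$.

The vertex $X$ has at most two parents, one of them in $\Lambda$. By Lemma 3, $X$ is a descendant of $T$. A free block contains no descendant of $T$, and $X\notin PC(T)$. So $X$ has a second parent $y$, which is a proper descendant of $T$.

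In the moral graph of $An(X)$, the only outside neighbor of $(\Lambda\cap An(X))\cup\{X\}$ is $y$. Hence $\{y\}$ separates $X$ from $T$. As a descendant of $T$, the variable $y$ survives level 0. So $X$ is removed at level 1, a contradiction. ∎

**Lemma 6.** Under the assumptions of Lemma 5, $\;2|F|\le n-1+4n/k$.

**Proof.** A block with $t$ vertices has at least $t-1$ internal arcs. Therefore
$$\text{at most } t+2 \text{ arcs leave it, and at most } t+1 \text{ if it is not free.}\tag{1}$$

Take a component of $B$ meeting $F$, with $f,p,l$ as in Lemma 4. Suppose it contains $s$ blocks, of which $g$ are free. Contracting the blocks leaves a connected graph on $f+p+s$ vertices. By (1) it has at most $l+s+g$ edges, so
$$f\le l+1-p+g.$$

By Lemma 5, each of the $g$ free blocks has an outlet in $PC(T)$. A member of $PC(T)$ has at most two parents in $L$. A child of $T$ that is not a sink has at most one. Thus $g\le2p$ in general, and $g\le2p-1$ in an anchored component. This gives $f\le l+p+1$ in general and $f\le l+p$ in an anchored component.

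Summing and using (∗) gives $|F|\le|L|+|PC(T)|+4n/k$. Finally, $|L|+|PC(T)|=n-1-|F|$. ∎

**Theorem 3.** Assume faithfulness and exact tests. For $n\ge5$ and $\Delta\ge3$, the largest number of false positives returned by *RecognizePC* on an $n$-variable DAG of degree at most $\Delta$ is exactly $\varphi_\Delta(n)$. For $\Delta\le2$ there are none.

**Proof.** Lemma 2 gives the lower bound. The output is stable by Lemma 1, so Lemma 4 with $k=\infty$ gives the upper bound for $\Delta\ge4$. If there is a false positive, the output also contains a child of $T$, so level 1 was run. Lemma 6 then gives the upper bound for $\Delta=3$.

Finally, for a false positive $X$, Lemma 3 puts a child of $T$ in $\Gamma_X$. That child has the parent $T$, a parent in $L$, and a child of its own. Its degree is therefore at least three. ∎

### C. Count the Tests

The size of the output does not by itself bound the cost from above, since many variables might be removed late. This is why Lemmas 4 and 6 allow finite $k$.

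**Theorem 4.** Assume faithfulness and exact tests, and fix $\Delta\ge3$. In the worst case over $n$-variable DAGs of degree at most $\Delta$:

1. *RecognizePC* runs $\Theta(n2^{c_\Delta n})$ tests and $c_\Delta n+O(1)$ levels. Its number of tests is optimal among valid screened searches, up to a factor depending only on $\Delta$.
2. IPC-MB runs $\Omega(n2^{c_\Delta n})$ and $O(n^22^{c_\Delta n})$ tests.

The lower bounds are attained on $G_{n,\Delta}$, where PC runs $O(n^5)$ tests, all of order at most $\Delta$.

**Proof.** The lower bounds follow from Theorem 2 and Lemma 1, because $\varphi_\Delta(n)=c_\Delta n-O(1)$.

For the upper bound, let $n\ge10\Delta$ and $k=\lfloor n/10\rfloor$. By the entropy bound on binomial sums, levels $0,\dots,k$ use at most
$$n\sum_{j\le k}\binom nj\le n2^{0.47n}$$
tests. If level $k$ is run, then $A=A_{k+1}$ is $k$-stable and its members survived level 1. Since $n/k\le20$ and $|PC(T)|\le\Delta$, Lemmas 4 and 6 give $|A|\le c_\Delta n+O(1)$.

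All later tests are distinct and involve only $T$ and members of $A$. There are thus at most $|A|2^{|A|-1}$ of them, each of order less than $|A|$. This proves item 1. IPC-MB makes at most $n$ calls and $n^2$ further tests, which proves item 2.

PC tests each remaining edge from both ends at every level. Two nonadjacent vertices are separated by the parents of one of them. On $G_{n,\Delta}$, PC therefore has the exact skeleton after level 3, at a cost of $O(n^5)$ tests. Its later levels use only true neighbors and cost $O(n)$ tests. ∎

Capping the order at a constant $k$ makes the search polynomial, with $\Theta(n^{k+1})$ tests on $G_{n,\Delta}$. The capped search is no longer valid on every DAG, so Theorem 2 does not apply to it.

We can also measure what the priority for low orders achieves. An *elimination in arbitrary order* starts from $\mathbf U\setminus\{T\}$. It removes one variable at a time, each separated from $T$ by a subset of the current candidates, until the set is stable. For $\Delta\ge4$, Lemma 4 shows that its worst case is again $\varphi_\Delta(n)$. Degree three is different.

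**Theorem 5.** Assume faithfulness and exact tests. On DAGs of degree at most three, an elimination in arbitrary order leaves at most $3n/5$ false positives. For some networks and orders it leaves $3n/5-O(1)$.

**Proof.** *Upper bound.* Suppose $F\ne\emptyset$, and mark the children of $T$. Repeatedly choose an unused block having a marked outlet that is not a sink. Call that outlet the *port* of the block, and mark all outlets of the block.

By Lemma 3, each $X\in F$ is joined to a child of $T$ by a path of $B$ inside $An(X)$. Consecutive $W$-vertices on this path are outlets of one block, and all except $X$ are non-sinks. So all of $F$ gets marked. By (1), a block of size $t$ marks at most $t$ new vertices, or $t+1$ if it is free. If $g$ free blocks are used, then $|F|\le|L|+g$.

At most six blocks have their port in $PC(T)$. Consider a used free block whose port $X$ lies in $F$. Then $X$ has one parent in this block, one in the block that marked it, and a child. It has no other parents, so it is the port of only one block. Since $X$ is a descendant of $T$, the block that marked it is not free.

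Let $l_1$ be the total size of the blocks that are not free. They mark at most $l_1$ vertices, so $g\le6+l_1$. Also $g\le|L|-l_1$. Hence $2|F|\le3|L|+6$, and $|L|\le n-2-|F|$ gives $5|F|\le3n$.

*Lower bound.* Take the arcs
$$T\to C\leftarrow H_0\to D,\qquad C\to R\to D,\qquad R\to J_0\leftarrow D,\qquad J_0\to J_1\to\cdots\to J_t.$$
For $1\le i\le t$, add $J_i\to X_i\to Y_i\to Z_i$ and arcs from $H_i$ to $X_i$, $Y_i$ and $Z_i$. This network has degree three and $5t+6$ vertices. Isolated vertices give the other values of $n$.

Remove the isolated vertices and all $H_i$ marginally. Then remove $J_t,\dots,J_0,R$ in this order, each given its parents. The remaining set is stable. Indeed, the moral graph of the ancestors of $D$, $X_i$, $Y_i$ or $Z_i$ contains a path from $T$ whose interior has been removed. For $D$, use $T-H_0-D$. For the others, use
$$T-H_0-R-J_0-\cdots-J_i,$$
followed by $X_i$, by $H_i-Y_i$, or by $H_i-Z_i$. There are $3t+1$ false positives. ∎

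## IV. Finite-Sample Study

Dependence along a long path may be too weak to detect in a sample. We therefore replace the path by a tree of logarithmic depth. The study is analytical and uses the significance level 0.05 of [6].

Fix $b\ge2$. Take the complete $b$-ary tree with $d\ge2$ levels, root $o$ and parent map $p$. Put
$$\beta=\frac1{2\sqrt b},\qquad\lambda=\frac14\,(5\sqrt b)^{-d}.$$
Let $T$ and all $H_v,\varepsilon_v$ be independent standard normal variables, and define
$$X_o=\beta T+H_o+\varepsilon_o,\qquad X_v=\beta X_{p(v)}-\beta H_{p(v)}+H_v+\varepsilon_v\quad(v\ne o).\tag{2}$$
The observed variables are $T$, the $X_v$ and the $H_v$. Their DAG has $n=\Theta(b^{d-1})$ vertices and degree at most $b+3$. Its blanket is $MB(T)=\{X_o,H_o\}$. We write $\rho$ for partial correlation.

**Lemma 7.** Some centered Gaussian distribution faithful to this DAG has the following properties.

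1. Its covariance matrix has all eigenvalues in $(1/7,11)$.
2. $\rho(T,X_w\mid S)>\lambda$ whenever $S$ contains no $H_u$ with $u$ a proper ancestor of $w$ in the tree.
3. Given all other variables, each of $X_o$ and $H_o$ has partial correlation with $T$ exceeding $\beta/7$ in absolute value.

**Proof.** We first treat the model (2). Put $Y_v=X_v-H_v$, and regard $T$ as the parent of the root, with $Y_{p(o)}=T$. Then $Y_v=\beta Y_{p(v)}+\varepsilon_v$, and $(T,Y)$ is independent of $H$.

The precision matrix of $(T,Y)$ is $Q=(I-\beta P)^\top(I-\beta P)$, where $P$ is the matrix of the parent map and $\|P\|=\sqrt b$. So $Q$ has eigenvalues in $[1/4,9/4]$ and diagonal entries at most $5/4$. Its off-diagonal entries are $-\beta$ on tree edges and zero elsewhere. The map $(Y_v,H_v)\mapsto(X_v,H_v)$ has squared singular values $(3\pm\sqrt5)/2$. Property 1 follows.

For property 2, note that conditioning on both $X_u$ and $H_u$ reveals $Y_u$. Conditioning on $X_u$ alone adds 1 to $Q_{uu}$. Conditioning on $H_u$ alone has no effect on $(T,Y)$. Given $S$, the unrevealed coordinates therefore have precision matrix $D-\beta A$. Here $D$ is diagonal with entries at most $9/4$, and $A$ is the adjacency matrix of the unrevealed part of the tree.

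The path from $T$ to $w$ is unrevealed, and it has some length $j\le d$. As $D-\beta A$ is positive definite and $A\ge0$ entrywise, we have the convergent walk-sum expansion [16]
$$(D-\beta A)^{-1}=\sum_{i\ge0}(\beta D^{-1}A)^iD^{-1}.$$
All its terms are nonnegative. Keeping only the contribution of this path gives
$$\operatorname{Cov}(T,X_w\mid S)=\operatorname{Cov}(T,Y_w\mid S)\ge\beta^j(4/9)^{j+1}.$$
Also $\operatorname{Var}T=1$ and $\operatorname{Var}X_w\le1+1/(1-\beta^2)<9/4$. Hence
$$\rho(T,X_w\mid S)\ge\frac8{27}\Big(\frac2{9\sqrt b}\Big)^j>\lambda.$$

In the precision matrix of all observed variables, the entries at $(T,X_o)$ and $(T,H_o)$ are $-\beta$ and $\beta$. Its diagonal entries are below 7 by property 1. This gives property 3.

These are finitely many strict inequalities, so they survive a small change of the coefficients and noise variances. Almost every such change is faithful [7, Theorem 3.2]. ∎

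Draw $N$ independent samples and let $\hat\Sigma=N^{-1}\sum xx^\top$. Let $\hat\rho$ denote the partial correlations computed from $\hat\Sigma$. A test now reports independence when $|\hat\rho|\le\tau_{|S|}$.

**Theorem 6.** Take the distribution of Lemma 7 and $N\ge1600\,n/\lambda^2$. Suppose all thresholds satisfy $\tau_j\le\lambda/2$, and the test of order zero has size $\alpha\le0.05$. Put $z=(0.95\,b)^{d-1}/4$. With probability at least $4/5-2e^{-n/2}$, *RecognizePC* returns at least $z$ false positives and runs at least $z2^{z-1}$ tests.

**Proof.** Put $\delta=5\sqrt{n/N}\le\lambda/8$. With probability at least $1-2e^{-n/2}$, the singular values of an $N\times n$ standard Gaussian matrix lie within $2\sqrt n$ of $\sqrt N$ [17, Theorem II.13]. On this event,
$$(1-\delta)\Sigma\preceq\hat\Sigma\preceq(1+\delta)\Sigma.$$
These inequalities pass to principal submatrices and their Schur complements. Rescale a $2\times2$ conditional covariance matrix to have unit diagonal. Each entry of its estimate then has error at most $\delta$, as one sees from the vectors $(1,0)$, $(0,1)$ and $(1,\pm1)$. Simultaneously for all tests,
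$$|\hat\rho-\rho|\le\frac{2\delta}{1-\delta}\le\frac\lambda2.\tag{3}$$

Call $w$ *good* if $H_u$ is removed at level 0 for every proper ancestor $u$ of $w$. By Lemma 7 and (3), $X_w$ survives all levels whenever $w$ is good.

The variables $T$ and $H_u$ are mutually independent. Given the sample of $T$, rotational invariance shows that each $H_u$ is removed independently with probability $1-\alpha$. The good nodes therefore form a Galton–Watson process with offspring mean $\mu=b(1-\alpha)$ and variance $\sigma^2=b^2\alpha(1-\alpha)$. The number $Z$ of good leaves satisfies
$$\mathbb EZ=\mu^{d-1},\qquad\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\frac{\sigma^2}{\mu(\mu-1)}=\frac{\alpha}{1-\alpha-1/b}\le\frac19.$$
By Chebyshev's inequality, $Z<\mathbb EZ/4$ has probability at most $16/81<1/5$. Every surviving leaf variable $X_w$ is a false positive, and Lemma 1 gives the number of tests. ∎

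The usual partial-correlation $t$-test at level 0.05 has thresholds $O(N^{-1/2})$, so it meets the assumptions for large $d$. For fixed $b$, the sample bound is $O(n^{2+\log_b25})$, and $z=\Omega(n^{\log_b(0.95b)})$.

- At degree five ($b=2$), $O(n^{6.65})$ samples lead to $2^{\Omega(n^{0.92})}$ tests.
- For any $\epsilon>0$ and a large enough constant degree, $O(n^{2+\epsilon})$ samples lead to $2^{\Omega(n^{1-\epsilon})}$ tests.

The blanket itself is easy to learn from the same sample. By (3) and Lemma 7, the $n-1$ tests given all other variables recover it with threshold $\beta/14$.

The strength of the false positives is also close to the best possible. The upper bound below is the usual counting argument for correlation screening, as in [14].

**Theorem 7.** Suppose tests report independence when the population partial correlation has absolute value at most $\tau$. For any Gaussian distribution with covariance eigenvalues in $(1/7,11)$, *RecognizePC* returns at most $77/\tau^2$ variables. For fixed $b$ and $\tau=\lambda$, it returns $\Omega(\tau^{-2/(1+\log_b25)})$ false positives on the distribution of Lemma 7.

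**Proof.** We have
$$\sum_X\rho(T,X)^2\le\frac{7(\Sigma^2)_{TT}}{\Sigma_{TT}}\le77,$$
so at most $77/\tau^2$ variables survive level 0. In the distribution of Lemma 7, all $H_v$ are removed at level 0. All $b^{d-1}$ leaf variables $X_w$ then survive, and $\lambda^{-2}=16(25b)^d$. ∎

## V. Conclusion

We determined the worst-case behavior of the candidate search of IPC-MB on faithful networks of bounded degree, with no cap on the test order. Four observations follow.

1. With exact tests, false positives first appear at degree three. Their maximum number is exactly $\varphi_\Delta(n)$, attained with a blanket of size two.
2. The search then takes $\Theta(n2^{c_\Delta n})$ tests, while PC takes polynomially many. No valid screened search improves on this by more than a factor depending on $\Delta$.
3. Trying low orders first reduces the worst-case fraction of false positives from $3/5$ to $1/2$ at degree three. It makes no difference to that fraction at higher degrees.
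4. A superpolynomial cost persists on well-conditioned Gaussian networks with polynomially many samples.

These are worst-case results, and they do not contradict the measurements in [6]. They show that a polynomial guarantee on bounded-degree networks requires leaving the class of valid screened searches. One can assume a degree bound, reuse marginally independent variables, or test pairs that do not contain the target before its search has ended.
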